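\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}

\begin{document}
\sloppy

\title{Variance Ratio of the Generalized LRS Estimator:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized longest repeated substring (LRS) estimator of Woo, Yoo, Kim, Cassuto, and Kim infers the min-entropy of a source from $\alpha$-wise collisions among its substrings. Their main theorem states that, for a long uniform sequence, raising the order from $\alpha$ to $\alpha+1$ multiplies the variance by $(\alpha/(\alpha+1))^4$. Its derivation replaces the estimator by a linearization. In this paper, we first prove this ratio for the linearized estimator in a few lines, for every order and alphabet size. Next, we show that the replacement cannot be removed: for the estimator itself, the statement is \emph{false}. We determine the true variance asymptotically for $2\le\alpha\le34$. It is proportional to $1/(\alpha^2\log L)$ times a log-periodic factor, where $L$ is the sequence length. For every alphabet, the variance ratio of orders three and two has limit superior at least $2/9$, whereas the stated limit is $16/81$. For large alphabets, raising the order can even increase the variance.
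\end{abstract}

\section{Introduction}

A cryptographic key is only as hard to guess as the noise from which it is derived. For this reason, NIST Special Publication (SP) 800-90B~\cite{Turan} prescribes a collection of min-entropy estimators for noise sources. One of them, the \emph{longest repeated substring (LRS) estimator}, counts pairs of equal substrings.

Woo \emph{et al.}~\cite{Woo} generalized the LRS estimator by counting $\alpha$-wise collisions and converting the counts into an estimate $\widehat\theta_\alpha$ of the largest symbol probability. Their theoretical case for a higher order is~\cite[Theorem 16]{Woo}. It states that, for a uniformly distributed sequence of length $L$ and non-overlapping tuples,
\begin{equation}\label{eq:claim}
\xi(\alpha)=\frac{\Var(\widehat\theta_{\alpha+1})}{\Var(\widehat\theta_\alpha)}\approx\left(\frac{\alpha}{\alpha+1}\right)^4 .
\end{equation}
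Here and below, $A\approx B$ means that $A/B\to1$ as $L\to\infty$. The only derivation that we know is the one in~\cite[Appendices A and B]{Woo}. It replaces $\widehat\theta_\alpha$ by a linear function of a single collision count, and then evaluates a quotient of two binomial sums with the help of three lemmas.

Collision counts themselves are well understood. Their covariance expansion appears in~\cite{BarYossef}, and their use for R\'enyi entropy estimation is analyzed in~\cite{Acharya,Skorski}. Limit laws for long repeats go back to Zubkov and Mikhailov~\cite{Zubkov,Mikhailov}, and birthday coincidences are a standard application of the Chen--Stein method~\cite{AGG}. The estimator $\widehat\theta_\alpha$ has two further features: it maximizes over all tuple lengths, and it inverts a function at a point where the derivative vanishes.

In this paper, we separate two readings of~\eqref{eq:claim}.
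\begin{enumerate}
\item For the linearized variance, which is the quantity computed in~\cite{Woo}, we give a short proof of~\eqref{eq:claim} for all orders and alphabets (Theorem~\ref{thm:linear}). One inequality (Lemma~\ref{lem:var}) disposes of the binomial sums at the outset, and each order is treated on its own. Nothing else is needed for this part.
\item For the true variance, we do not prove~\eqref{eq:claim}, because it is false. We derive the correct asymptotic formula (Theorem~\ref{thm:true}) and deduce that~\eqref{eq:claim} fails at $\alpha=2$ for every alphabet (Corollary~\ref{cor:false}). The appendices serve only this second part.
\end{enumerate}

Section~\ref{sec:prelim} recalls the estimator and bounds the variance of a collision count. Section~\ref{sec:linear} gives the short proof. Section~\ref{sec:true} treats the true variance, and Section~\ref{sec:conclusion} summarizes.

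\section{Preliminaries: Generalized LRS Estimator and Collision Counts}\label{sec:prelim}

\subsection{Generalized LRS Estimator}

Fix integers $k,\alpha\ge2$ and put $q=k^{\alpha-1}$. Let $s_1,\ldots,s_L$ be independent and uniform on $k$ symbols. For a length $w$, cut the sequence into $l_w=\lfloor L/w\rfloor$ consecutive non-overlapping $w$-tuples, which we call \emph{blocks}. Let $D_w$ be the number of sets of $\alpha$ blocks that are all equal. For $w\le L/\alpha$, we write
\begin{equation}\label{eq:lambda}
\lambda_w=\E(D_w)=\binom{l_w}{\alpha}q^{-w},\qquad R_w=\frac{D_w}{\lambda_w}.
\end{equation}

\begin{definition}[{Generalized LRS Estimator~\cite[Algorithm 3]{Woo}}]
Let $u$ be the least length at which no $35$ blocks are equal, and let $v$ be the greatest length with $D_v\ge1$. Set
\begin{equation}\label{eq:M}
\widetilde M_\alpha=\max_{u\le w\le v}\left(\frac{D_w}{\binom{l_w}{\alpha}}\right)^{1/w}=\frac1q\max_{u\le w\le v}R_w^{1/w}.
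\end{equation}
The function
\begin{equation}
f(\theta)=\theta^\alpha+\frac{(1-\theta)^\alpha}{(k-1)^{\alpha-1}}
\end{equation}
increases strictly from $1/q$ to $1$ on $[1/k,1]$. The estimate is $\widehat\theta_\alpha=f^{-1}(\widetilde M_\alpha)$ if $\widetilde M_\alpha>1/q$, and $\widehat\theta_\alpha=1/k$ otherwise.
\end{definition}

We take an empty maximum to be zero; Lemma~\ref{lem:range} shows that our results do not depend on this convention. Differentiation gives
\begin{equation}\label{eq:kappa}
f'(1/k)=0,\qquad \kappa:=qf''(1/k)=\frac{\alpha(\alpha-1)k^2}{k-1}.
\end{equation}
The resulting expansion of $f'$ near $1/k$ was used earlier in~\cite{Kim,Woo}.

\subsection{Variance of Collision Counts}

The next lemma uses the covariance expansion of~\cite{BarYossef}, as does~\cite{Woo}, but bounds it at once.

\begin{lemma}\label{lem:var}
Let $D$ count the $\alpha$-wise collisions among $l\ge\alpha$ independent uniform draws from $N$ values. Then
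\begin{equation}
1-N^{1-\alpha}\le\frac{\Var(D)}{\E(D)}\le\left(1+\frac lN\right)^\alpha .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $D=\sum_{|I|=\alpha}X_I$, where $X_I$ indicates that the draws indexed by $I$ agree, and put $p=\E(X_I)=N^{1-\alpha}$. Disjoint sets give independent indicators. If $|I'\setminus I|=t<\alpha$, then the covariance of $X_I$ and $X_{I'}$ is $p(N^{-t}-p)\in[0,pN^{-t}]$. The terms $I'=I$ give the lower bound. For each $I$ and $t$ there are at most $\binom\alpha t l^t$ sets $I'$, so the binomial theorem gives the upper bound.
\end{IEEEproof}

\section{Variance of Linearized Estimator}\label{sec:linear}

\subsection{Linearized Estimator}

The derivation in~\cite[Appendix B]{Woo} makes three substitutions, which we state as explicit conventions.
\begin{itemize}
\item[(C1)] The maximum in~\eqref{eq:M} is replaced by its term at one deterministic length $w$, the largest with $\lambda_w\ge1$.
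\item[(C2)] The map $r\mapsto r^{1/w}$ is replaced by its tangent at $r=1$, and $f$ by its tangent at $1/k+\delta$. The offset $\delta>0$ tends to zero and is the same for both orders.
\item[(C3)] The rounding of $w$ to an integer is ignored, so that $\lambda_w\approx1$.
\end{itemize}
Under (C1) and (C2), the estimator becomes
\begin{equation}\label{eq:lin}
\widehat\theta^{\,\mathrm{lin}}_\alpha=\text{constant}+\frac{R_w}{w\,qf'(1/k+\delta)}.
\end{equation}

To give (C3) an exact meaning, we admit in this section every real $w\ge1$ for which $k^w$ is an integer. Then $D_w$ counts collisions among $l_w$ independent uniform draws from $k^w$ values. The largest such $w$ with $\lambda_w\ge1$ tends to infinity and is $O(\log L)$. Passing to the next admissible length therefore changes $k^w$ and $l_w$ by factors tending to one, so indeed $\lambda_w\approx1$.

\subsection{Short Proof of Variance Ratio}

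\begin{theorem}\label{thm:linear}
Fix $k,\alpha\ge2$. Suppose that $\delta\to0$ and that $\lambda_w$ stays between two positive constants as $L\to\infty$. Then
\begin{equation}\label{eq:linvar}
\Var(\widehat\theta^{\,\mathrm{lin}}_\alpha)\approx\frac{1}{\alpha^4\lambda_w}\left(\frac{k-1}{k^2\,\delta\log_kL}\right)^2 .
\end{equation}
In particular, under (C1)--(C3),
\begin{equation}\label{eq:linratio}
\frac{\Var(\widehat\theta^{\,\mathrm{lin}}_{\alpha+1})}{\Var(\widehat\theta^{\,\mathrm{lin}}_\alpha)}\approx\left(\frac{\alpha}{\alpha+1}\right)^4 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Since $\lambda_w\le L^\alpha q^{-w}$, we have $w=O(\log L)$ and $l_w=L^{1+o(1)}$. Then~\eqref{eq:lambda} gives $q^w=L^{\alpha+o(1)}$, i.e., $w\approx\frac{\alpha}{\alpha-1}\log_kL$. Hence $l_w/k^w\to0$, and Lemma~\ref{lem:var} gives $\Var(R_w)\approx1/\lambda_w$. By~\eqref{eq:kappa}, the denominator in~\eqref{eq:lin} is asymptotic to $\kappa w\delta$, where
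\begin{equation}\label{eq:kw}
\kappa w\approx\alpha^2\cdot\frac{k^2\log_kL}{k-1}.
\end{equation}
This proves~\eqref{eq:linvar}. When $\lambda_w\approx1$ and $\delta$ is common to both orders, only the factor $\alpha^{-4}$ depends on the order, which proves~\eqref{eq:linratio}.
\end{IEEEproof}

\begin{remark}[Origin of the Exponent]\label{rem:exponent}
The curvature $\kappa$ contributes $\alpha(\alpha-1)$ and the length $w$ contributes $\alpha/(\alpha-1)$. Their product is $\alpha^2$, and the variance of~\eqref{eq:lin} squares it. However, $f^{-1}$ behaves like a square root near $1/q$. The next section shows that the true variance therefore scales with $(\kappa w)^{-1}$ instead of $(\kappa w)^{-2}$.
\end{remark}

\section{Variance of Generalized LRS Estimator}\label{sec:true}

In this section, we drop (C1)--(C3) and study $\widehat\theta_\alpha$ itself. All lengths are integers from now on.

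\subsection{Asymptotic Variance}

We write $\ln^+r=\ln\max\{r,1\}$.

\begin{definition}
For $x>0$, let $\Pi_j$, $j\in\mathbb Z$, be independent Poisson variables with means $\mu_j=xq^{-j}$. Define
\begin{equation}
Z_q(x)=\sup_{j\in\mathbb Z}\ln^+\frac{\Pi_j}{\mu_j},\qquad V_q(x)=\Var\left(\sqrt{Z_q(x)}\right).
\end{equation}
Let $Z_q^{(J)}(x)$ denote the same supremum over $|j|\le J$.
\end{definition}

\begin{lemma}\label{lem:tail}
If $D$ takes nonnegative integer values, $\E(D)=\lambda>0$, and $\Var(D)\le B\lambda$ with $B\ge1$, then
\begin{equation}
\E\left(\ln^+(D/\lambda)\right)\le\sqrt{B\min\{\lambda,1/\lambda\}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The bound $\ln^+(D/\lambda)\le\sqrt{D/\lambda}\le D/\sqrt\lambda$ gives $\sqrt\lambda$. The bound $\ln^+(D/\lambda)\le|D/\lambda-1|$ gives $\sqrt{B/\lambda}$ by the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:V}
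The function $V_q$ is finite, positive, and continuous, and $V_q(qx)=V_q(x)$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:Ztail}
\E\left(Z_q(x)-Z_q^{(J)}(x)\right)\le\sum_{|j|>J}\sqrt{\min\{\mu_j,1/\mu_j\}},
\end{equation}
which is $O(q^{-J/2})$ locally uniformly in $x$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, the variances of $(Z_q^{(J)}(x))^{1/2}$ converge locally uniformly to $V_q(x)$. They are finite and continuous in $x$, and hence so is $V_q$. Since $\Pi_0$ is unbounded, $Z_q(x)$ is not constant, so $V_q(x)>0$. Shifting $j$ by one gives the last assertion.
\end{IEEEproof}

\begin{theorem}\label{thm:true}
Fix $k\ge2$ and $2\le\alpha\le34$. Then
\begin{equation}\label{eq:true}
\Var(\widehat\theta_\alpha)\approx\frac{2(k-1)}{\alpha^2k^2\log_kL}\,V_{k^{\alpha-1}}(x_\alpha(L)),
\end{equation}
where
\begin{equation}\label{eq:x}
x_\alpha(L)=\frac1{\alpha!}\left(\frac{\alpha-1}{\alpha}\cdot\frac{L}{\log_kL}\right)^\alpha .
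\end{equation}
The same formula holds for the variance conditioned on $\widetilde M_\alpha>1/q$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:proof}.
\end{IEEEproof}

The restriction $\alpha\le34$ comes from the cutoff $35$ in the definition of $u$. We include the conditional variance because the discussion after~\cite[Theorem 16]{Woo} restricts attention to the case $\widetilde M_\alpha>1/q$. In either sense, for $2\le\alpha\le33$,
\begin{equation}\label{eq:ratio}
\xi(\alpha)\approx\left(\frac{\alpha}{\alpha+1}\right)^2\frac{V_{k^\alpha}(x_{\alpha+1}(L))}{V_{k^{\alpha-1}}(x_\alpha(L))}.
\end{equation}

\subsection{Failure of Fourth-power Ratio}

It remains to show that the last factor in~\eqref{eq:ratio} does not restore~\eqref{eq:claim}. Note that $x_{\alpha+1}(L)\to\infty$ and $x_{\alpha+1}(L+1)/x_{\alpha+1}(L)\to1$. Hence, for any $y_n\to\infty$, there are lengths $L_n\to\infty$ with
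\begin{equation}\label{eq:phase}
x_{\alpha+1}(L_n)/y_n\to1 .
\end{equation}

\begin{corollary}\label{cor:false}
For every $k\ge2$,
\begin{equation}
\limsup_{L\to\infty}\xi(2)\ge\frac29>\frac{16}{81}=\left(\frac23\right)^4 .
\end{equation}
Thus~\eqref{eq:claim} is false for every alphabet size.
\end{corollary}
\begin{IEEEproof}
Separating even and odd $j$ writes $\sqrt{Z_k(x)}$ as $\max\{A,B\}$, where $\Var(A)=V_{k^2}(x)$ and $\Var(B)=V_{k^2}(x/k)$. We use the standard bound $\Var(\max\{A,B\})\le\Var(A)+\Var(B)$, which follows from
\begin{multline*}
(\max\{A,B\}-\max\{\E A,\E B\})^2\\ \le(A-\E A)^2+(B-\E B)^2 .
\end{multline*}
By Lemma~\ref{lem:V}, $V_{k^2}$ attains its maximum at some $x^*$. Hence $V_k(x)\le2V_{k^2}(x^*)$ for all $x$. Take $y_n=x^*k^{2n}$ in~\eqref{eq:phase}. Then $V_{k^2}(x_3(L_n))\to V_{k^2}(x^*)$, and~\eqref{eq:ratio} is at least $\frac49\cdot\frac12-o(1)$ along $L_n$.
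\end{IEEEproof}

For large alphabets, even the weaker conclusion $\xi(\alpha)<1$ fails for infinitely many $L$.

\begin{corollary}\label{cor:large}
For each $2\le\alpha\le33$,
\begin{equation}
\lim_{k\to\infty}\limsup_{L\to\infty}\xi(\alpha)=\infty .
\end{equation}
\end{corollary}
\begin{IEEEproof}
By~\eqref{eq:x}, $x_\alpha=c\,x_{\alpha+1}^{\alpha/(\alpha+1)}$, where $c>0$ depends only on $\alpha$. Take $y_n=k^{\alpha n}$ in~\eqref{eq:phase}, with $n\equiv1\pmod{\alpha^2-1}$. The exponent $\frac{\alpha^2n}{\alpha+1}=(\alpha-1)n+\frac n{\alpha+1}$ differs from $\frac1{\alpha+1}$ by a multiple of $\alpha-1$. So, along $L_n$,
\begin{equation}
\xi(\alpha)\to\left(\frac\alpha{\alpha+1}\right)^2\frac{V_{k^\alpha}(1)}{V_q(x)},\qquad x=c\,k^{1/(\alpha+1)} .
\end{equation}
Now let $k\to\infty$. By~\eqref{eq:Ztail} with $J=0$, the numerator tends to $\Var(\sqrt{\ln^+\Pi})>0$, where $\Pi$ is Poisson with mean one. By Lemma~\ref{lem:tail}, the denominator is at most $\E(Z_q(x))=O(x^{-1/2}+(x/q)^{1/2})$, which tends to zero.
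\end{IEEEproof}

\begin{remark}[Scope]
These corollaries concern non-overlapping tuples and $L\to\infty$, which is the setting of~\cite[Theorem 16]{Woo}. They do not contradict the variance reduction observed in the finite-length experiments of~\cite{Woo}. For $\alpha\ge3$ and small $k$, we have not evaluated the last factor in~\eqref{eq:ratio}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The ratio $(\alpha/(\alpha+1))^4$ holds for the linearized LRS estimator, and it follows from two facts: a sparse collision count has variance asymptotic to its mean, and curvature times tuple length is proportional to $\alpha^2$. The ratio does not carry over to the estimator itself. There the exponent is two, and a quotient of log-periodic factors remains.

\appendices

\section{Analysis on Tuple Lengths}\label{app:lengths}

In both appendices, $k\ge2$ and $2\le\alpha\le34$ are fixed, and implied constants may depend on them. Let $m=m(L)$ be the integer with $x_\alpha(L)q^{-m}\in[1,q)$. Then $m\approx\frac\alpha{\alpha-1}\log_kL$, so $l_m/k^m\to0$ and~\eqref{eq:kw} holds with $w=m$.

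By compactness and Lemma~\ref{lem:V}, it suffices to prove Theorem~\ref{thm:true} along sequences of $L$ for which $x_\alpha(L)q^{-m}$ converges to some $x\in[1,q]$. We fix such a sequence. By~\eqref{eq:lambda} and~\eqref{eq:x},
\begin{equation}\label{eq:means}
\lambda_{m+j}\to xq^{-j}\quad\text{for each fixed }j.
\end{equation}

\begin{lemma}\label{lem:range}
Let $W=\{w\le L/\alpha: l_w\le34k^w\}$.
\begin{enumerate}
\item Every $w$ with $u\le w\le v$ lies in $W$.
\item Uniformly over $w\in W$,
\begin{equation}\label{eq:geometric}
\E\left(\frac mw\ln^+R_w\right)=O\left(q^{-|w-m|/2}\right).
\end{equation}
\item Fix $\gamma\in(\frac{35}{34},\frac\alpha{\alpha-1})$ and put $w_0=\lfloor\gamma\log_kL\rfloor$. Then $u\le w_0\le v$ with probability $1-O(L^{-\varepsilon})$ for some $\varepsilon>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The pigeonhole principle gives $l_u\le34k^u$, and $l_w$ is non-increasing in $w$.

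2) For $w\in W$, we have $L<35wk^w\le35k^{2w}$, so $m/w=O(1)$. Lemma~\ref{lem:var} gives $\Var(D_w)\le35^\alpha\lambda_w$. Since $\lambda_{w+1}\le\lambda_w/q$ and $\lambda_m\to x$, we also have $\min\{\lambda_w,1/\lambda_w\}=O(q^{-|w-m|})$. Now apply Lemma~\ref{lem:tail}.

3) If $u>w_0$, then some $35$ blocks of length $w_0$ agree. This has probability at most $L^{35}k^{-34w_0}=O(L^{35-34\gamma})$. If $v<w_0$, then $D_{w_0}=0$. By Chebyshev's inequality and Lemma~\ref{lem:var}, this has probability $O(1/\lambda_{w_0})$, where $\lambda_{w_0}=L^{\alpha-(\alpha-1)\gamma+o(1)}$.
\end{IEEEproof}

For the lengths near $m$, we use the process form of the Chen--Stein theorem~\cite[Theorem 2]{AGG}. Let $(X_a)$ be a finite family of indicators with means $p_a$. Suppose that each $a$ has a neighborhood $B_a\ni a$ such that $X_a$ is independent of $(X_b)_{b\notin B_a}$. Then $(X_a)$ is within total variation distance $4(b_1+b_2)$ of a family of independent Poisson variables with means $p_a$, where
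\begin{equation*}
b_1=\sum_a\sum_{b\in B_a}p_ap_b,\qquad b_2=\sum_a\sum_{b\in B_a\setminus\{a\}}\E(X_aX_b).
\end{equation*}

\begin{lemma}\label{lem:poisson}
For fixed $J\ge1$, the vector $(D_{m+j})_{|j|\le J}$ converges in distribution to $(\Pi_j)_{|j|\le J}$.
\end{lemma}
\begin{IEEEproof}
In this proof, constants may also depend on $J$. An index $a=(w,I)$ consists of a length $w\in[m-J,m+J]$ and a set $I$ of $\alpha$ blocks of that length. Let $X_a$ indicate that these blocks agree. Two indices are neighbors if they use a common position of the sequence. By~\eqref{eq:means}, it suffices to show that $b_1,b_2\to0$.

Put $l=l_m$. Then $p_a=O(l^{-\alpha})$ and $\sum_ap_a=O(1)$. For large $L$, a block meets at most three blocks of each length under consideration. Hence $|B_a|=O(l^{\alpha-1})$ and $b_1=O(1/l)$.

For a neighbor $b=(w',I')\ne a$, let $t<\alpha$ be the number of blocks of $I'$ that meet no block of $I$. Given $a$ and $t$, there are $O(l^t)$ such $b$. Condition on all symbols outside these $t$ blocks. This determines $X_a$ and at least one block of $I'$, so $\E(X_aX_b)\le p_ak^{-w't}$. The terms with $t\ge1$ therefore contribute $O(l/k^m)\to0$ to $b_2$.

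If $t=0$, then $w'\ne w$, and each $a$ has $O(1)$ such neighbors. Call $a$ \emph{exceptional} if the distance between the starts of two of its blocks is divisible by some other length $w'\in[m-J,m+J]$. The numbers of these two blocks are then congruent modulo $w'/\gcd(w,w')\ge(m-J)/(2J)$. So only a fraction $O(1/m)$ of the indices are exceptional. Since $\E(X_aX_b)\le p_a$, they contribute $O(1/m)$.

Finally, let $a$ be non-exceptional and condition on $X_a=1$. The positions split into classes that carry independent uniform symbols: $w$ classes of $\alpha$ corresponding positions in the blocks of $I$, and singletons. The equality of two given blocks of $I'$ consists of $w'$ equations between disjoint pairs of positions. Each pair is at a distance divisible by $w'$, so it lies in two different classes. A class occurs in at most $\alpha$ of the equations. We can therefore greedily select at least $w'/(2\alpha)$ equations, no two of which share a class. Hence $\Prob(X_b=1\mid X_a=1)\le k^{-w'/(2\alpha)}$, and the remaining contribution to $b_2$ also tends to zero.
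\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:true}}\label{app:proof}

Lengths above $v$ have $R_w=0$. Hence, by~\eqref{eq:M},
\begin{equation}
Y:=m\ln^+(q\widetilde M_\alpha)=\max_{u\le w\le L/\alpha}\frac mw\ln^+R_w .
\end{equation}
Let $Y_J$ be the maximum of $\frac mw\ln^+R_w$ over $|w-m|\le J$. For fixed $J$, Lemma~\ref{lem:poisson} and~\eqref{eq:means} show that $Y_J\to Z_q^{(J)}(x)$ in distribution. Also, $\E(Y_J^2)$ is bounded in $L$, since $(\ln^+R_w)^2\le R_w$ and $\E(R_w)=1$.

By part 1 of Lemma~\ref{lem:range},
\begin{equation}
|Y-Y_J|\le Y_J\mathbf 1_{\{u>m-J\}}+\sum_{\substack{w\in W\\|w-m|>J}}\frac mw\ln^+R_w .
\end{equation}
Since $w_0\le m-J$ for large $L$, the expectation of the first term tends to zero by part 3 and the Cauchy--Schwarz inequality. Then~\eqref{eq:geometric} gives
\begin{equation}\label{eq:approx}
\limsup_{L\to\infty}\E|Y-Y_J|=O(q^{-J/2}),
\end{equation}
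with a constant independent of $J$. Letting $J\to\infty$ in~\eqref{eq:Ztail} and~\eqref{eq:approx} shows that $Y\to Z_q(x)$ in distribution. Each $Y_J$ has bounded second moment, so~\eqref{eq:approx} also shows that $Y$ is uniformly integrable.

Next, we invert $f$. By~\eqref{eq:kappa}, $\ln(qf(1/k+\delta))=\kappa\delta^2/2+O(\delta^3)$. Hence
\begin{equation}
f^{-1}(e^y/q)=\frac1k+\sqrt{\frac{2y}{\kappa}}\,h(y),\qquad0\le y\le\ln q,
\end{equation}
where $h$ is continuous and $h(0)=1$. Since $\widetilde M_\alpha\le1$, we may take $y=Y/m$ and obtain
\begin{equation}
T:=\sqrt{\frac{\kappa m}{2}}\left(\widehat\theta_\alpha-\frac1k\right)=\sqrt Y\,h(Y/m).
\end{equation}
Thus $T\to\sqrt{Z_q(x)}$ in distribution, and $T^2$ is uniformly integrable because $h$ is bounded. The first two moments of $T$ therefore converge, and
\begin{equation}
\Var(\widehat\theta_\alpha)\approx\frac{2V_q(x)}{\kappa m}.
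\end{equation}
Now~\eqref{eq:true} follows from~\eqref{eq:kw} with $w=m$ and from $V_q(x_\alpha(L))\to V_q(x)>0$.

It remains to treat the conditional variance. The events $\{\Pi_j>\mu_j\}$ are independent, and their probabilities tend to $1/2$ as $j\to-\infty$. So $Z_q(x)>0$ almost surely, and $\Prob(\widetilde M_\alpha>1/q)=\Prob(Y>0)\to1$. Since $T$ vanishes outside this event, conditioning on it divides each moment of $T$ by a factor tending to one. This completes the proof.

\end{document}
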